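# The Effective Covering Number: Tight Rates for Submodel Training with Bounded Interaction Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence bound of SubDisMO has leading term $O(1/\sqrt{QT\mathcal C^*})$, for $Q$ rounds, $T$ local steps and minimum covering number $\mathcal C^*$, plus an error that does not decay. We determine how far such a bound can be improved. Divide the model into $B$ blocks of unrestricted size, and let client $n$ hold at most a fraction $k_n/B$ of the parameters. Suppose that the loss is $L$-smooth, has initial gap $\Delta$, and is a sum of terms that each involve at most $p$ blocks. Suppose also that the gradient noise obeys blockwise variance bounds with sum $\sigma^2$, and that the cost of a gradient is proportional to its mask size. For identically distributed data, define

$$\mathcal C_p=\min_{\deg R<p,\ R(B)=1}\ \sum_{n}\frac{k_n}{B}\max_{1\le j\le k_n}R(j)^2 .$$

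When $\mathcal C_p>0$ and $Q$ is large, the optimal expected squared gradient norm is $\Theta\big(\sqrt{L\Delta\sigma^2/(QT\mathcal C_p)}\big)$, with universal constants. The lower bound covers all randomized algorithms and adaptive elementwise masks. For $p=1$, $\mathcal C_p$ is the average covering number. For equal capacities with $2p^2\le k<B$, it is smaller by a factor exponential in $p$, whose base we find exactly. For heterogeneous data, a harmonic mean of single-client quantities takes its place.

## 1 Introduction

In submodel training, $N$ clients minimize $f=\frac1N\sum_n f_n$, although a client may be unable to store the whole model. It evaluates gradients only at pruned parameters $\theta\odot m$, and only on the coordinates that the mask $m$ keeps. SubDisMO (Anonymous) adds a sharpness-aware perturbation to this scheme. Its Corollary 1 bounds the average squared gradient norm by

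$$O\Big(\frac1{\sqrt{QT\mathcal C^*}}\Big)+\text{pruning error}+\text{heterogeneity error}+\text{lower-order terms}. \tag{1}$$

Here $\mathcal C^*$ is the least number of clients that train any trained parameter in a round. The first term is described there as asymptotically optimal, but the two errors do not decay with $Q$. We ask what the optimal rate is for an algorithm that must converge.

The question has two difficulties. *1) For an algorithm,* covering a parameter is not enough, because its gradient depends on the parameters that were removed. Correcting this bias amplifies noise. *2) For a lower bound,* one instance must combine that amplification with the sequential hardness of nonconvex optimization, without increasing the smoothness constant or the interaction order.

We resolve both with one extremal problem for polynomials. Its dual solution gives the aggregation weights, and its primal solution gives the hard instance. Under the protocol of Section 3 and the assumptions of Section 4, our contributions are as follows.

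- We prove a lower bound for every profile of client capacities. It allows any mask policy, local update, perturbation inside the mask and aggregation rule (Theorem 1).
- We give an algorithm that matches it for large $Q$ whenever the effective covering number is positive. The constants do not depend on $N$, $B$, $p$ or the capacities (Theorem 2 and Corollary 1).
- We evaluate the rate (Proposition 1). For $N$ clients of capacity $k\ge2p^2$,
$$\mathcal C_p\asymp \frac{Nk}{B}\Big(\frac{1-l}{1+l}\Big)^{2p-2},\qquad l^2=\frac{B-k}{B-1}.$$
With identical data, clients too small to converge on their own can increase this number by a factor exponential in $p$.

Two known rates appear as special cases. When every client holds the full model, $\mathcal C_p=N$ and we obtain the rate of minibatch SGD. When $p=1$ and the data are identical, we obtain the first term of (1) with the best covering masks, which proves that term optimal in this case.

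## 2 Related Work

**Submodel training.** Zhou et al. (2023) introduced the minimum coverage index and proved convergence to a neighborhood determined by the pruning error. RAM-Fed (Wang et al., 2023) and SubDisMO give related bounds. FIARSE (Wu et al., 2024) and FedFIbOS (Afzal et al., 2026) analyze importance-based masks, again with mask-dependent error terms. Shulgin and Richtárik (2023) exhibit an irreducible bias of independent subnetwork training on quadratics. These results concern particular algorithms. We know of no earlier lower bound for all algorithms that gives the dependence of the stochastic rate on the capacities.

**Lower bounds.** Arjevani et al. (2023), building on Carmon et al. (2020), proved that SGD is optimal for smooth nonconvex problems with bounded variance. We use their ideas of a chain of random directions and an oracle that rarely reveals the next one. Our construction adds polynomial gates, and a chain in which only a bounded part of the loss passes through them.

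**Extrapolation.** Bounded interaction order is a form of partial separability (Griewank and Toint, 1982). Averaging over subsets to obtain a univariate polynomial is the symmetrization of Minsky and Papert (1969). The duality for optimal linear estimates, and its Chebyshev solution for extrapolation, go back to Elfving (1952) and Hoel and Levine (1964). Polyanskiy et al. (2017) use a similar duality for population recovery. Here the polynomial's variable is the submodel size, and the lower bound concerns adaptive optimization.

## 3 Methodology

**Protocol.** The parameter $\theta\in\mathbb R^{Bd}$ consists of $B\ge2$ blocks of size $d$. Client $n$ has capacity $k_n\in\{1,\dots,B\}$ and remaining rate $s_n=k_n/B$.

A *query* by client $n$ consists of a nonzero mask $m\in\{0,1\}^{Bd}$ with $\|m\|_0\le k_nd$, a point $\theta=\theta\odot m$, and a sample $\xi$, which may be fresh or reused. The answer is $m\odot g_n(\theta,\xi)$, where $g_n$ is a stochastic gradient of $f_n$. In each round, the sizes $\|m\|_0$ of the client's queries sum to at most $Tk_nd$. This is the work of $T$ steps at full capacity.

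Masks need not respect the blocks, and a query may depend on all earlier answers of all clients. After $Q$ rounds the algorithm outputs any $\hat\theta\in\mathbb R^{Bd}$. SubDisMO fits this protocol with $2T$ in place of $T$.

**Algorithm.** For $S\subseteq[B]$, let $m_S$ keep the blocks in $S$. A *design* $\nu_j$ is a distribution on the $j$-subsets of $[B]$ that contains each set of at most $p$ blocks with the same probability as the uniform distribution does. There are fewer than $2B^p$ nonempty sets of this kind. By Carathéodory's theorem, we can therefore fix designs supported on at most $2B^p$ subsets.

The method estimates the average submodel gradient at several sizes $j$ and extrapolates to $j=B$. It uses signed weights $w_n=(w_{n,j})_{j\le k_n}$ from Lemma 2 below.

> **Algorithm 1.** Input: an integer $\kappa\ge2B^{p+1}$. Set $\theta_0=0$ and $I=\lfloor Q/2\kappa\rfloor$. For $i=0,\dots,I-1$:
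>
> 1. Each client $n$ goes through all $j$ with $w_{n,j}\ne0$ and all $S\in\operatorname{supp}\nu_j$. It spends $\lceil\kappa\,\nu_j(S)|w_{n,j}|/\|w_n\|_1\rceil$ rounds on the submodel $\theta_i\odot m_S$, computing $\lfloor Tk_n/j\rfloor$ fresh masked gradients per round. Let $\bar g_{n,S}$ be their mean.
> 2. The server sets $\theta_{i+1}=\theta_i-\hat g/L$, where
> $$\hat g=\sum_{n,j}w_{n,j}\,\frac Bj\sum_S\nu_j(S)\,\bar g_{n,S}.$$
>
> Output a uniformly random point of $\theta_0,\dots,\theta_{I-1}$, or $0$ if $I=0$.

An iteration takes at most $\kappa+2B^{p+1}\le2\kappa$ rounds. Each client uses one mask per round.

## 4 Theoretical Analysis

Write $\nabla_b$ and $g_{n,b}$ for the components in block $b$. Fix $L,\Delta,\sigma>0$, $\sigma_g\ge0$ and $1\le p\le B$.

**Assumption 1** (Smoothness). The average $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2** (Heterogeneity). For all $n$ and $\theta$, $\|\nabla f_n(\theta)-\nabla f(\theta)\|\le\sigma_g$.

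**Assumption 3** (Blockwise noise). The estimator $g_n$ is unbiased for $\nabla f_n$. Moreover, $\mathbb E\|g_{n,b}(\theta,\xi)-\nabla_bf_n(\theta)\|^2\le\sigma_b^2$ for constants with $\sum_b\sigma_b^2=\sigma^2$.

**Assumption 4** (Interaction order). Each $f_n$ is a sum of differentiable functions, each depending on at most $p$ blocks.

Quadratics satisfy Assumption 4 with $p=2$. So do two-layer networks with differentiable activations and squared loss, when the blocks are groups of hidden units. For $p=B$ the assumption imposes no structure.

**Definition 1** (Effective covering number). With minima over real polynomials $R$ of degree less than $p$ with $R(B)=1$, let

$$\mathcal C_p=\min_R\sum_ns_n\max_{1\le j\le k_n}R(j)^2,\qquad c_n=\min_R\ s_n\max_{1\le j\le k_n}R(j)^2,\qquad \mathcal H_p=\frac{N^2}{\sum_n1/c_n}.$$

Here $j$ ranges over integers, and $\mathcal H_p=0$ if some $c_n=0$. Put $\mathcal C=\mathcal C_p$ if $\sigma_g=0$, and $\mathcal C=\mathcal H_p$ if $\sigma_g>0$.

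Call a tuple of polynomials $(R_1,\dots,R_N)$ *admissible* if all have degree less than $p$ and, when $\sigma_g=0$, they are equal. Minimizing first with the values $R_n(B)$ fixed shows that, in both cases,

$$\mathcal C=\min\Big\{\sum_ns_n\max_{j\le k_n}R_n(j)^2:\ (R_n)\text{ admissible},\ \frac1N\sum_nR_n(B)=1\Big\}. \tag{2}$$

### 4.1 Matching bounds

**Lemma 1** (Bounded minimizer). Problem (2) has a minimizer with $|R_n(j)|\le\alpha_n$ for all $1\le j\le B$, where $\alpha_n\ge0$ and $\frac1N\sum_n\alpha_n=1$. If $\sigma_g=0$, every $\alpha_n$ equals $1$.

**Lemma 2** (Dual weights). If $\mathcal C>0$, there are weights with $\sum_n\|w_n\|_1^2/s_n\le1/\mathcal C$ such that every admissible tuple satisfies

$$\sum_n\sum_{j\le k_n}w_{n,j}R_n(j)=\frac1N\sum_nR_n(B).$$

**Theorem 1** (Lower bound). There is a universal $c>0$ with the following property. For all capacities and all $Q,T\ge1$, there is a block size $d$ such that every randomized algorithm, on some instance satisfying Assumptions 1–4, has

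$$\mathbb E\|\nabla f(\hat\theta)\|^2\ \ge\ c\,\min\Big\{\sqrt{\frac{L\Delta\sigma^2}{QT\mathcal C}},\ \frac{L\Delta}{B^3},\ \frac{\sigma_g^2}{N^2}\Big\}.$$

The first term is omitted if $\mathcal C=0$, and the third if $\sigma_g=0$.

**Theorem 2** (Upper bound). Under Assumptions 1–4, if $\mathcal C>0$, then for every $d$ Algorithm 1 with a suitable $\kappa$ satisfies

$$\mathbb E\|\nabla f(\hat\theta)\|^2\ \le\ 8\sqrt{\frac{L\Delta\sigma^2}{QT\mathcal C}}+\frac{16B^{p+1}L\Delta}{Q}.$$

The proofs are in Appendices A–C.

**Corollary 1.** Suppose $\mathcal C>0$ and

$$Q\ge\max\Big\{\frac{B^6\sigma^2}{L\Delta T\mathcal C},\ \frac{B^{2p+2}L\Delta T\mathcal C}{\sigma^2},\ \frac{N^4L\Delta\sigma^2}{\sigma_g^4T\mathcal C}\Big\},$$

omitting the last term if $\sigma_g=0$. Then the optimal worst-case value of $\mathbb E\|\nabla f(\hat\theta)\|^2$ over all block sizes lies between $c$ and $24$ times $\sqrt{L\Delta\sigma^2/(QT\mathcal C)}$.

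**Remark 1** (Comparison with SubDisMO). Theorem 1 does not contradict (1), which has nondecaying terms. It shows what happens to the leading term when they are removed: $\mathcal C^*$ must be replaced by $\mathcal C$. Perturbations inside the mask cannot avoid this. The lower bound also holds under the usual bound $\sigma^2$ on the total variance, which Assumption 3 implies.

**Remark 2** (Smoothness of individual losses). In the hard instance, $f_n$ is $\max\{1,\alpha_n\}L$-smooth. For identical data or equal capacities, one can take all $f_n=f$. Theorem 1 then holds with each $f_n$ being $L$-smooth, as SubDisMO assumes.

### 4.2 The value of the effective covering number

**Proposition 1.**

(a) We have $\mathcal C_1=\sum_ns_n$, and $\mathcal C_B$ is the number of clients with $k_n=B$. Also, $\mathcal C_p>0$ exactly when $\max_nk_n\ge p$.

(b) Let all capacities equal $k\ge2p^2$, and put $s=k/B$ and $l=\sqrt{(B-k)/(B-1)}$. Then $\mathcal H_p=\mathcal C_p$, and

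$$\frac14\,Ns\Big(\frac{1-l}{1+l}\Big)^{2p-2}\le\ \mathcal C_p\ \le\ 4\,Ns\Big(\frac{1-l}{1+l}\Big)^{2p-2}.$$

(c) In the setting of (b) with $p\ge2$, add $N'$ clients of capacity $p-1$. As $N'\to\infty$,

$$\mathcal C_p\ \longrightarrow\ Ns\prod_{i=1}^{p-1}\Big(\frac{k-i}{B-i}\Big)^2 .$$

This limit is at least $\frac18(1+l)^{4p-4}$ times the value in (b).

The proof is in Appendix D.

**Remark 3** (Impact of coverage). If every parameter is trained, counting gives $\mathcal C^*\le\mathcal C_1$. Placing the masks consecutively around a cycle attains $\lfloor\mathcal C_1\rfloor$. For identical data, the best covering number therefore describes separable losses correctly.

**Remark 4** (Impact of pruning). Up to the factor $B/(B-1)$, $l^2$ is the expected relative squared error $1-s$ of a random mask. In (b), pruning costs only a constant factor when $l\le1/p$. When clients hold half of a model with many blocks, the number of rounds needed for a small target error grows like $(3+2\sqrt2)^{2p}\approx34^p$.

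**Remark 5** (Impact of heterogeneity). The added clients in (c) have effective covering number zero on their own. With identical data they still help, because they measure the small submodels needed for extrapolation. With heterogeneous data their own losses must be learned, and their presence gives $\mathcal H_p=0$.

## 5 Example

The SubDisMO experiments use five clients holding a quarter of the model and five holding half. Take $B=4$. With every parameter trained, the best covering number is $\mathcal C^*=3$.

| Interaction order | $\mathcal C_p$ | $\mathcal H_p$ |
|---|---|---|
| $p=1$ | $15/4$ | $10/3$ |
| $p=2$ | $3/20$ | $0$ |
| $p=3,4$ | $0$ | $0$ |

For $p=2$, the constraint reads $3R(2)-2R(1)=1$. Write $x=|R(1)|$ and $y=\max\{|R(1)|,|R(2)|\}$, so that $2x+3y\ge1$ and $y\ge x$. The objective $\frac54x^2+\frac52y^2$ is least at $x=y=1/5$, which $R(2)=-R(1)=1/5$ attains. Pairwise interactions thus leave an effective covering number twenty times smaller than $\mathcal C^*$.

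## 6 Conclusion

Under Assumptions 1–4, the optimal large-$Q$ rate of submodel training is determined by the convex program (2), whenever its value is positive. The value agrees with the average covering number for separable losses and identical data. In general it also measures the cost of extrapolating from the sizes that clients can hold to the size of the full model.

## Appendix A Preliminary Lemmas

The minima in Definition 1 are attained, since each minimizes a squared seminorm over a finite-dimensional affine space.

**Proof of Lemma 1.** Let $R(B)=1$, and put $M_j=\max_{1\le i\le j}|R(i)|$. We construct $\tilde R$ of no larger degree, with $\tilde R(B)=1$, whose corresponding maxima satisfy $\tilde M_j\le\min\{M_j,1\}$ for all $j\le B$.

If $M_B\le1$, keep $R$. If $M_1>1$, take $\tilde R=1$. Otherwise, let $k<B$ be the largest index with $M_k\le1$, and factor

$$R(t)=\prod_i\big(1-(B-t)z_i\big),\qquad z_i\in\mathbb C.$$

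Replace each $z_i$ by its nearest point in the real interval $J=[0,1/(B-k)]$.

For $t\le k$, a factor has modulus $(B-t)\,|(B-t)^{-1}-z_i|$. This cannot increase, because $(B-t)^{-1}\in J$ and projection onto $J$ is nonexpansive. For $k\le t\le B$, every new factor lies in $[0,1]$. This gives $\tilde R$.

If $\sigma_g=0$, apply the construction to a minimizer for $\mathcal C_p$.

If $\sigma_g>0$, apply it to a minimizer for each $c_n$, and multiply the result by $\alpha_n=\mathcal H_p/(Nc_n)$. These numbers average to $1$, and $\sum_n\alpha_n^2c_n=\mathcal H_p$. If some $c_n=0$, instead take $\alpha_n=N$ for one such client and $0$ for the others. ∎

**Proof of Lemma 2.** Map an admissible tuple to its values $(R_n(j))_{n,\,j\le k_n}$. Give the space of all such arrays $a$ the norm $(\sum_ns_n\|a_n\|_\infty^2)^{1/2}$. By (2), the functional $\frac1N\sum_nR_n(B)$ is well defined on the image and has norm $\mathcal C^{-1/2}$. Extend it to all arrays by Hahn–Banach, and let $w$ represent the extension. Its dual norm is $(\sum_n\|w_n\|_1^2/s_n)^{1/2}$. ∎

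## Appendix B Convergence Analysis

**Proof of Theorem 2.** Fix $\theta$, a client $n$ and a block $b$. By Assumption 4, the function $S\mapsto\mathbf 1[b\in S]\,\nabla_bf_n(\theta\odot m_S)$ has a multilinear expansion

$$\sum_{A\ni b,\ |A|\le p}a_A\,\mathbf 1[A\subseteq S].$$

The defining property of $\nu_j$ gives

$$\frac Bj\sum_{S\ni b}\nu_j(S)\,\nabla_bf_n(\theta\odot m_S)=\sum_Aa_A\prod_{i=1}^{|A|-1}\frac{j-i}{B-i}.$$

The right side is a vector polynomial in $j$ of degree less than $p$. At $j=B$ it equals $\nabla_bf_n(\theta)$. It does not depend on $n$ if $\sigma_g=0$. Applying Lemma 2 to each coordinate yields $\mathbb E\hat g=\nabla f(\theta)$.

The means $\bar g_{n,S}$ are independent. Each uses at least

$$\kappa\,\nu_j(S)\,\frac{|w_{n,j}|}{\|w_n\|_1}\cdot\frac{Tk_n}{2j}$$

samples. Since $\sum_S\nu_j(S)\sum_{b\in S}\sigma_b^2=j\sigma^2/B$, we obtain

$$\mathbb E\|\hat g-\nabla f(\theta)\|^2\le\sum_{n,j}\frac{2B\sigma^2|w_{n,j}|\,\|w_n\|_1}{\kappa Tk_n}\le\frac{2\sigma^2}{\kappa T\mathcal C}=:V.$$

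Smoothness gives $\mathbb Ef(\theta_{i+1})\le\mathbb Ef(\theta_i)-\frac1{2L}\mathbb E\|\nabla f(\theta_i)\|^2+\frac V{2L}$. If $I\ge1$, then $I\ge Q/4\kappa$, and summing gives

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac{8L\Delta\kappa}{Q}+\frac{2\sigma^2}{\kappa T\mathcal C}.$$

This also holds when $I=0$, because $\|\nabla f(0)\|^2\le2L\Delta$.

Put $\kappa_0=\frac12\sqrt{Q\sigma^2/(L\Delta T\mathcal C)}$ and take $\kappa=\max\{2B^{p+1},\lceil\kappa_0\rceil\}$. The bounds $\kappa_0\le\kappa\le\kappa_0+2B^{p+1}$ give the theorem. ∎

## Appendix C Lower Bound

Each block will contain a chain of $K\ge B^3$ hidden directions. Progress along a chain lowers the loss. Only a bounded *hint* term indicates the next direction, and we multiply that term by a polynomial gate built from Lemma 1.

Throughout, $C,C_1,C_2,C_3$ are universal constants. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

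### C.1 The losses

Let $d=2BKD$, with $D$ chosen later. Block $b$ consists of links $x_{b,1},\dots,x_{b,K}\in\mathbb R^D$ and a gate vector $y_b\in\mathbb R^{d_y}$, where $d_y=d-KD$.

**Chains.** Draw independent uniform vectors $v_{b,i}\in\{\pm D^{-1/2}\}^D$. Let $\rho:\mathbb R^D\to\mathbb R^D$ be a smooth radial map that is the identity on $\|x\|\le5$ and has norm at most $6$. Choose it with first and second derivatives bounded independently of $D$. Put $t_{b,i}=\langle v_{b,i},\rho(x_{b,i})\rangle\in[-6,6]$, and define

$$\psi(t)=(t+6)\chi(t),\qquad\phi(t)=(t+6)(1-\chi(t)),\qquad e(t)=\chi(t-1),$$

$$H_{b,i}=\chi\Big(1+2\sum_{i'<i}e(t_{b,i'})\Big)\,\psi(t_{b,i}),\qquad H_b=\sum_{i=1}^KH_{b,i}.$$

Near any point, the only possibly nonzero $H_{b,i}$ belongs to the first $i$ with $t_{b,i}\le2$. Indeed, $\psi$ vanishes at the earlier links, and $e(t_{b,i})=1$ switches off the later ones.

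Where the first factor of $H_{b,i}$ varies, its sum is at most $1/2$. The inequality $e'^2\le2\|e''\|_\infty e$ then bounds the gradient of that sum. Its Hessian in the variables $t_{b,i'}$ is diagonal and bounded. Consequently $H_b$, its gradient and its Hessian are bounded by $C$, independently of $K$ and $D$.

**Gates.** Put $r=r_0B$ for a large universal $r_0\ge1$. Let $y^*$ have equal positive coordinates and norm $4r\sqrt B$, and set

$$o_b=\chi(\|y_b-y^*\|/r).$$

Then $\|\nabla o_b\|\le C/r$ and $\|\nabla^2o_b\|\le C/r^2$. Also, $\nabla o_b=0$ wherever $o_b=0$. Call block $b$ *open* if $o_b>0$, and let $j(\theta)$ count the open blocks.

If at least $d_y/(4B)$ coordinates of $y_b$ vanish, then $\|y_b-y^*\|\ge2r$ and the block is not open. An open block therefore has more than $(1-\frac3{4B})d$ nonzero coordinates. It follows that every query of client $n$ satisfies

$$j(\theta)\le k_n,\qquad j(\theta)\le2\|m\|_0/d. \tag{3}$$

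For the first inequality, note that $j\le k_n+3j/(4B)<k_n+1$.

Take $R_n$ and $\alpha_n$ from Lemma 1. Let $S$ contain each block $a$ independently with probability $o_a$, and define

$$P_{n,b}=\mathbb E\big[\mathbf 1[b\in S]\,R_n(|S|)\big].$$

This is a multilinear polynomial of degree at most $p$ in $(o_1,\dots,o_B)$, and every monomial contains $o_b$. It is bounded by $\alpha_n$. Its first and second partial derivatives in the $o_a$ are bounded by $2\alpha_n$ and $4\alpha_n$.

**Losses.** Let $\omega$ be a smooth nondecreasing function that vanishes on $[0,4]$ and has constant slope $C_2$ on $[5,\infty)$. Set

$$F_n=\sum_b\Big[\tfrac12\|y_b-y^*\|^2+\sum_i\big(\omega(\|x_{b,i}\|)-\phi(t_{b,i})\big)-P_{n,b}H_b\Big].$$

Each $F_n$ has interaction order at most $p$. The average $F$ has the same form with $P_b=\frac1N\sum_nP_{n,b}$. We have $|P_b|\le1$, and $P_b=1$ when all $o_a=1$.

**Lemma 3.** For suitable universal $r_0$, $C_2$ and $\ell$:

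1. $F$ is $\ell$-smooth, and $F_n$ is $\max\{1,\alpha_n\}\ell$-smooth.
2. $F(0)-\inf F\le C_3BK$, and $\|\nabla F_n-\nabla F\|\le CN\sqrt B$.
3. If $t_{b,K}\le1$ for at least $B/2$ blocks, then $\|\nabla F\|^2\ge B/8$.

*Proof.* (1) Consider the Hessian of $\sum_bP_bH_b$.

- Its $xx$ part is block diagonal and has norm at most $C$.
- Its $xy$ part has $B\times B$ blocks of norm at most $C/r$, so its norm is at most $CB/r$.
- Its $yy$ part has $B\times B$ blocks of norm at most $CB/r^2$, so its norm is at most $CB^2/r^2$.

All three are bounded because $r\ge B$. For $F_n$, these bounds are multiplied by $\alpha_n$. The remaining terms have block-diagonal bounded Hessians.

(2) We have $\frac12\|y^*\|^2=8r_0^2B^3$, $0\le\phi\le12$ and $|P_bH_b|\le12$. These give the first bound, since $K\ge B^3$. For the second, each block of $\nabla\sum_bP_{n,b}H_b$ has norm at most $C\alpha_n(1+B/r)$, and $\alpha_n\le N$.

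(3) If some $\|y_a-y^*\|>r$, then $\|\nabla_{y_a}F\|\ge r-CB/r\ge\sqrt B$ for large $r_0$. Otherwise all $o_a=1$, and hence all $P_b=1$.

In this second case, take a block with $t_{b,K}\le1$. Let $i$ be its first index with $t_{b,i}<3$, and write $x=x_{b,i}$. We show that $\|\nabla_xF\|\ge1/2$.

If $\|x\|\ge5$, the term $\omega$ contributes a gradient of norm $C_2$. The other terms contribute at most $C$, so it suffices to take $C_2\ge C+1$.

If $\|x\|<5$, then

$$\nabla_xF=-\beta v_{b,i}+\nabla_x\,\omega(\|x\|),\qquad\beta=\phi'(t_{b,i})+\partial H_b/\partial t_{b,i}.$$

The first factor of $H_{b,i}$ equals $1$, and the later $H_{b,i'}$ are nondecreasing in $t_{b,i}$. Hence $\beta\ge\phi'+\psi'=1$. If $\omega'(\|x\|)=0$, we are done. Otherwise $\|x\|>4$, so $\langle v_{b,i},x\rangle/\|x\|<3/4$. This gives $\|\nabla_xF\|^2\ge\beta^2(1-9/16)\ge1/4$.

Summing over at least $B/2$ blocks proves the claim. ∎

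### C.2 The oracle

Let $M_{n,j}=\max_{1\le i\le j}|R_n(i)|$, with $M_{n,0}=0$. At a point with $j$ open blocks,

$$|P_{n,b}|\le M_{n,j},\qquad\|\nabla_{y_a}P_{n,b}\|\le CM_{n,j}/r. \tag{4}$$

To see this, note that the random set $S$ contains only open blocks. If $a$ is open, $\partial P_{n,b}/\partial o_a$ is a difference of two expectations over such sets. If $a$ is not open, $\nabla o_a=0$.

Given $\sigma_0>0$, put

$$q_n(\theta)=\min\{1,\ C_1M_{n,j(\theta)}^2/\sigma_0^2\},\qquad\bar q_n=\min\{1,\ C_1M_{n,k_n}^2/\sigma_0^2\}.$$

A sample is an array of independent uniform variables $U_{b,i}\in[0,1]$. The stochastic gradient is $\nabla F_n$ with each term $\nabla(P_{n,b}H_{b,i})$ multiplied by

$$\mathbf 1[U_{b,i}\le q_n(\theta)]\,/\,q_n(\theta).$$

If $q_n(\theta)=0$, these terms vanish by (4), and we omit them.

This estimator is unbiased, and it is exact when $q_n(\theta)\in\{0,1\}$. Otherwise, recall that at most one link per block contributes a hint. By (4) and independence, the variance in any block is at most

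$$CM_{n,j}^2\,(1+B/r^2)\,/\,q_n(\theta)\le\sigma_0^2$$

for a suitable $C_1$.

**Lemma 4.** If $16C_1QT\mathcal C\le K\sigma_0^2$ and $D$ is large enough, then every algorithm has $\mathbb E\|\nabla F(\hat\theta)\|^2\ge B/16$, where the expectation includes the vectors $v_{b,i}$.

*Proof.* We couple the run to a simulated run with the same randomness. Keep a counter $\iota_b$ for each block, initially $0$. Call link $(b,i)$ *hidden* if $i>\iota_b$.

When client $n$ makes a query, consider each open block with $\iota_b<K$. *Test* whether the entry $U_{b,\iota_b+1}$ of the query's sample is at most $\bar q_n$, and increment $\iota_b$ if it is. Then answer the query after deleting the terms $\phi(t_{b,i})$ and $P_{n,b}H_{b,i}$ of every link that is still hidden.

*Hidden directions are not guessed.* The simulated history does not involve the vectors of hidden links, so these remain independent and uniform. By Hoeffding's inequality, a given hidden link has $t_{b,i}>1$ at the next query, or at the output, with probability at most $e^{-D/72}$.

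There are at most $QTNBd$ queries, and $d=2BKD$. Choose $D$ so that $(QTNBd+1)BKe^{-D/72}\le1/4$. With probability at least $3/4$, every query and the output then have $t_{b,i}\le1$ at all links hidden when that point is chosen. Call this event $\mathcal E$.

*The runs agree on $\mathcal E$.* We check that the deleted terms contribute nothing to the true answer.

- A deleted term $\phi(t_{b,i})$ has zero gradient, because $t_{b,i}\le1$.
- If $b$ is not open, $P_{n,b}$ and its gradient vanish, because $o_b$ is a factor of $P_{n,b}$.
- If $b$ is open, the first link that was hidden before the query switches off all later hints. Its own hint is deleted only if its test failed. Then $U_{b,i}>\bar q_n\ge q_n(\theta)$ by (3), so its multiplier is zero.

*Few tests succeed.* An entry $U_{b,i}$ of a hidden link has affected the simulated history only through failed tests. Its next test therefore succeeds with conditional probability at most $\bar q_n$, even if the sample is reused. By (3), client $n$ performs at most $2Tk_n$ tests per round. The expected number of increments is thus at most

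$$\sum_n2QTk_n\bar q_n\le\frac{2C_1QTB}{\sigma_0^2}\sum_ns_nM_{n,k_n}^2=\frac{2C_1QTB\,\mathcal C}{\sigma_0^2}\le\frac{BK}8 .$$

By Markov's inequality, fewer than $BK/2$ increments occur with probability at least $3/4$. The last link is then hidden in at least half of the blocks. This event and $\mathcal E$ hold together with probability at least $1/2$, and Lemma 3(3) completes the proof. ∎

### C.3 Proof of Theorem 1

Set

$$\mu^2=\frac{L\Delta}{\ell C_3BK},\qquad f_n(\theta)=\frac{\ell\mu^2}{L}\,F_n\Big(\frac{L\theta}{\ell\mu}\Big),\qquad\sigma_0^2=\frac{\sigma^2}{B\mu^2}.$$

This rescaling preserves masks and interaction order, and it multiplies gradients by $\mu$. Assumptions 1, 3 and 4 hold, with $\sigma_b^2=\sigma^2/B$.

If $\sigma_g=0$, all $f_n$ coincide. Otherwise, Lemma 3(2) bounds the heterogeneity by $CN\sqrt{L\Delta/K}$.

Since $\sigma_0^2=\ell C_3K\sigma^2/(L\Delta)$, both Assumption 2 and the hypothesis of Lemma 4 hold for

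$$K=\Big\lceil C'\max\Big\{B^3,\ \sqrt{\frac{QT\mathcal CL\Delta}{\sigma^2}},\ \frac{N^2L\Delta}{\sigma_g^2}\Big\}\Big\rceil.$$

Here $C'\ge1$ is a large universal constant, and the last term is omitted if $\sigma_g=0$. Lemma 4 gives

$$\mathbb E\|\nabla f(\hat\theta)\|^2\ge\frac{\mu^2B}{16}=\frac{L\Delta}{16\,\ell C_3K}.$$

Some fixed choice of the vectors $v_{b,i}$ attains at least this average, which proves the theorem. ∎

## Appendix D Proof of Proposition 1

(a) For $p=1$, the only feasible polynomial is $R=1$.

For $p=B$, a full-capacity client always contributes at least $1$. The polynomial vanishing at $1,\dots,B-1$ attains this and makes every other contribution zero.

Let $k=\max_nk_n$. If $k\ge p$, no feasible polynomial vanishes on $1,\dots,k$, so $\mathcal C_p>0$. If $k<p$, the polynomial $\prod_{i=1}^k\frac{t-i}{B-i}$ is feasible and has objective zero.

(b) Both $\mathcal C_p$ and $\mathcal H_p$ equal $NsE^2$, where $E=\min_R\max_{j\le k}|R(j)|$. We use two classical facts about polynomials of degree at most $p-1$ (Rivlin, 1990). Let $\|R\|$ be the supremum norm on the real interval $[1,k]$, and let $\mathsf T_{p-1}$ be the Chebyshev polynomial.

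- Subject to $R(B)=1$, the minimum of $\|R\|$ is $1/\mathsf T_{p-1}(x)$, where $x=\frac{2B-k-1}{k-1}=\frac{1+l^2}{1-l^2}$.
- Markov's inequality gives $\|R'\|\le\frac{2(p-1)^2}{k-1}\|R\|$.

Every point of $[1,k]$ is within $1/2$ of an integer, and $k-1\ge2(p-1)^2$. The second fact therefore shows that the maximum over integers is at least $\|R\|/2$. Hence $E\,\mathsf T_{p-1}(x)\in[\frac12,1]$.

Finally, $x+\sqrt{x^2-1}=\frac{1+l}{1-l}$, so $\mathsf T_{p-1}(x)$ lies between one half of $(\frac{1+l}{1-l})^{p-1}$ and that quantity. Combining the two estimates proves (b).

(c) Let $R_\infty(t)=\prod_{i=1}^{p-1}\frac{t-i}{B-i}$. This is the unique feasible polynomial vanishing on $1,\dots,p-1$. Its objective is $NsR_\infty(k)^2$ for every $N'$.

It follows that the minimizers are bounded on $1,\dots,k$ and tend to zero on $1,\dots,p-1$. They converge to $R_\infty$, which gives the limit. Moreover,

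$$R_\infty(k)\ge(1-l^2)^{p-1}\prod_{i=1}^{p-1}\Big(1-\frac{i-1}{k-1}\Big)\ge\frac34(1-l^2)^{p-1}.$$

Squaring and dividing by the upper bound in (b) gives a ratio of at least $\frac9{64}(1+l)^{4p-4}\ge\frac18(1+l)^{4p-4}$. ∎

## Appendix E Limitations

The bounds match in the range of Corollary 1. We do not claim that the terms $L\Delta/B^3$, $\sigma_g^2/N^2$ or $B^{p+1}L\Delta/Q$ are sharp. The block size of the hard instance grows with $Q$, and its oracle is a general unbiased estimator, with no smoothness of individual samples.

The upper bound uses blockwise variance bounds and the ability to compute more gradients on smaller masks. With heterogeneous data and unequal capacities, tightness is proved under smoothness of the average loss, and a common smoothness bound on each $f_n$ might allow a better rate.

Our results concern stationarity of $f$, the quantity in SubDisMO's convergence theorem. They do not address its generalization bound.
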